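\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\Cin}{C_{\mathrm{in}}}
\newcommand{\Ptot}{P_{\mathrm{tot}}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Gaussian cooperation to within one bit]
{The Gaussian multiple access channel\\ with $k$ relays or a cooperation
facilitator:\\ sum-capacity to within one bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate covering lemma lets $k$ encoders with independently drawn
codebooks transmit correlated codewords, at a price in rate. Its converse
concerns only random codebooks and leaves open whether other codebooks pay
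less. For the real scalar Gaussian multiple access channel, we prove a
converse that holds for all codebooks. It gives two quantities to within one
bit, for every $k$ and all positive powers and link capacities: the
sum-capacity with a cooperation facilitator, and the capacity of the
$k$-relay multiple access diamond channel. Earlier general approximations
have gaps that grow with $k$, and we show that the cut-set bound can be loose
by $(\frac12-o(1))\log k$. For symmetric networks (where a facilitator must
have unlimited input links), our gap is below $0.09$ bit in rate and $0.52$~dB
in power. At each power, this gap vanishes on an interval of link capacities
and at $k-2$ further values short of full cooperation.
\end{abstract}

\maketitle

\section{Introduction}

Encoders that share a Gaussian multiple access channel (MAC) gain from
correlating their codewords, because correlated signals add coherently. The
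multivariate covering lemma \cite{EK,NEL1} supplies such correlation without a
common message. Each encoder holds its own codebook, and a central node tells
it which codeword to use. The price is the rate of these instructions.
Noorzad, Effros, and Langberg \cite{NEL1} prove the lemma and its converse in a
form suited to Gaussian channels. Their converse applies to codewords drawn
from a fixed per-letter distribution. It does not say whether better codebooks
could buy the same benefit for less.

This question stands between the known bounds for two networks. In the
\emph{MAC with a cooperation facilitator} \cite{NEL2}, the encoders have their
own messages and talk to the central node over rate-limited links. In the
\emph{multiple access diamond channel} \cite{TK}, the central node owns the
message and the encoders are relays. The second network is also the
single-user downlink of a cloud radio access network.

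Most is known for two relays. Kang, Liu, and Chong \cite{KLC} and Saeedi
Bidokhti and Kramer \cite{SK} adapt a technique of Ozarow \cite{Oz} to show
that covering is optimal for a range of link capacities. Saeedi Bidokhti,
Kramer, and Shamai \cite{SKS} find such a range for $k$ symmetric relays. For
general parameters, the approximations we know of are based on the cut-set
bound, and their gaps are at best logarithmic in $k$ \cite{CO,GHK,LKK}. For the
facilitator, \cite{NEL2} shows that covering yields a gain of infinite slope.
The outer bound there does not depend on the facilitator's output links, and
so it can exceed the sum-capacity by nearly $\frac12\log k$.

Here we approximate the (sum-)capacity of both networks, for scalar channels,
to within one bit regardless of $k$. No comparison with the cut-set bound can
do this (Appendix \ref{app:cut}). For symmetric networks (with unlimited links
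into the facilitator) we obtain a much smaller gap, and new exact capacities
when $k\geq3$. The lower bound (Section \ref{sec:lb}) applies the covering
lemma to codebooks that are shared by groups of encoders. Sharing of this kind
appears for two relays in \cite{KLC,SK,WWZ}. The upper bound (Section
\ref{sec:ub}) extracts from an arbitrary code an exactly Gaussian vector that
is well correlated with the sum of the codewords. The closest earlier result
is the information-constrained transport inequality of Bai, Wu, and
\"Ozg\"ur \cite{BWO}. That inequality involves the entropy power of the
transported vector, which is zero for a codeword. Our version uses the
information that the vector carries through the channel instead.

\section{Problem Statement}

Let $k\geq2$ and $[k]=\{1,\dots,k\}$. Logarithms are natural, so one bit is
$\log2$. For a vector $y$ we write $y(S)=\sum_{j\in S}y_j$. The total
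correlation of $U_S=(U_j)_{j\in S}$ is
\[
  \TC(U_S)=D\Big(P_{U_S}\Big\|\prod_{j\in S}P_{U_j}\Big),
\]
which equals $\sum_{j\in S}H(U_j)-H(U_S)$ for discrete variables.

Over $n$ channel uses, the decoder receives
\[
  Y=X_1+\dots+X_k+Z,\qquad Z\sim\mathcal N(0,I_n).
\]
Every codeword of encoder $j$ satisfies $\|X_j\|^2\leq nP_j$, where $P_j>0$.
Capacities are defined by vanishing average error probability.

In the \emph{facilitator network}, encoder $j$ has a uniform message $W_j$ of
rate $R_j$, and the messages are independent. Before transmission, and over
any finite number of rounds, encoder $j$ sends at most $n\Cin^j$ nats to the
facilitator and receives from it a string $V_j$ of at most $n\delta_j$ nats,
where $\delta_j>0$. The codeword $X_j$ is a function of $(W_j,V_j)$. We denote
the sum-capacity by $\Csum$.

In the \emph{diamond network}, a source maps its message to strings
$V_1,\dots,V_k$, where $V_j$ has at most $nC_j$ nats and $C_j>0$. The codeword
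$X_j$ is a function of $V_j$. We denote the capacity by $C_\diamond$.

For $r\in[0,\infty)^k$ and $S\subseteq[k]$, define
\begin{gather*}
  A_S(r)=\sum_{j\in S}\sqrt{P_j(1-e^{-2r_j})},\qquad
  N_S(r)=\sum_{j\in S}P_je^{-2r_j},\\
  \Phi_S(r)=\tfrac12\log\big(1+N_S(r)+A_S(r)^2\big).
\end{gather*}
When encoder $j$ spends rate $r_j$ on covering, $A_S$ is the coherent amplitude
of the encoders in $S$, and $N_S$ is their remaining power.

\begin{thm}[Facilitator Network]\label{thm:cf}
Let $A=A_{[k]}(\delta)$ and $N=N_{[k]}(\delta)$.

\noindent\textup{(a)} If the input links are unlimited, then
\[
  0\leq\Csum-\tfrac12\log(1+N+A^2)\leq\tfrac12\log3.2<0.84\text{ bit}.
\]
The difference tends to zero along any sequence of such networks for which
$A^2/(1+N)\to\infty$.

\noindent\textup{(b)} For arbitrary input links, let $\Cin=\sum_j\Cin^j$ and
$\Ptot=\sum_jP_j$. Then
\[
  \Big|\Csum-\min\big\{\tfrac12\log(1+\Ptot)+\Cin,\
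  \tfrac12\log(1+\Ptot+A^2)\big\}\Big|\leq\log2.
\]
\end{thm}

\begin{thm}[Diamond Network]\label{thm:dia}
We have $R_0\leq C_\diamond\leq R_0+\log2$, where
\[
  R_0=\max_{r:\,0\leq r_j\leq C_j}\ \min_{S\subseteq[k]}
  \Big\{\Phi_S(r)+\sum_{j\notin S}(C_j-r_j)\Big\}.
\]
\end{thm}

The symmetric result is simplest to state in terms of power. Fix numbers $R>0$
and $\delta>0$, and let $s=e^{2R}-1$. Let a point $(\sigma,m)$ move first along
$\{0<\sigma\leq s,\ m=1\}$ and then along $\{\sigma=s,\ 1\leq m\leq k\}$. On
this path,
\[
  \Delta(\sigma,m)=\frac12\log\Big(1+\frac{m\sigma}{k}\Big)
  -\frac1{2k}\log(1+\sigma)
\]
increases strictly from $0$ to $(1-1/k)R$. Choose the point where
$\Delta=\delta$, or the endpoint $(s,k)$ if there is none, and define
\[
  \bar P(R,\delta)=\frac{s}{k^2}\cdot\frac{\sigma+k/m}{\sigma+1}.
\]

\begin{thm}[Symmetric Networks]\label{thm:sym}
Let all encoders have the same power $P$. Consider either the facilitator
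network with unlimited input links and all $\delta_j=\delta$, or the diamond
network with all $C_j=\delta+R/k$. Let $P^*$ be the infimum of the powers at
which the (sum-)capacity is at least $R$. With $i=\lfloor m\rfloor$ and
$f=m-i$,
\[
  1\leq\frac{P^*}{\bar P(R,\delta)}\leq1+\frac{f(1-f)}{i(i+1)}\leq\frac98.
\]
In particular, $P^*=\bar P$ when $m$ is an integer.

Now fix $P$ and the link capacities, and let $\bar R$ be the supremum of the
rates $R$ with $\delta>0$ and $\bar P(R,\delta)\leq P$. Then the
(sum-)capacity lies between
$\max\{\bar R-\frac12\log\frac98,\ \frac89\bar R\}$ and $\bar R$.
\end{thm}

The factor $9/8$ is less than $0.52$~dB, and $\frac12\log\frac98$ is less than
$0.09$ bit. At a fixed power, the case $m=1$ covers an interval of link
capacities. This case overlaps the results of \cite{KLC,SK,SKS}. The case
$m=k$ is full cooperation. Each integer $1<m<k$ gives a further exact point:
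if $s$ solves $s(s+k/m)=k^2P(1+s)$, then
\[
  C_j=\tfrac12\log(1+ms/k)\ \text{ for all }j
  \quad\Longrightarrow\quad C_\diamond=\tfrac12\log(1+s).
\]
For example, three relays with power $3/8$ and links of capacity
$\frac12\log3$ have capacity exactly one bit. We do not determine the exact
capacity for non-integer $m$, nor the full capacity region of the facilitator
network.

\section{The Lower Bound}\label{sec:lb}

By time sharing, $\Csum$ and $C_\diamond$ are concave in the powers and link
capacities. They are therefore continuous where these parameters are positive,
and our constructions may exceed the constraints by arbitrarily small amounts.
Note also that a code for the facilitator network is a code of rate
$\sum_jR_j$ for the diamond network with $C_j=R_j+\delta_j$.

Our first lemma turns a joint distribution on blocks into a code. It is proved
in Appendix \ref{app:sel}.

\begin{lem}\label{lem:sel}
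Let $Q,U_1,\dots,U_k$ be random vectors with $\TC(U_{[k]}|Q)<\infty$. Let
$X_j\in\mathbb R^n$ be a function of $(U_j,Q)$ with $\E\|X_j\|^2\leq nP_j$, and
let $Y=\sum_jX_j+Z$, where $Z$ is independent of $(Q,U_{[k]})$. Set
\[
  \delta_j=\tfrac1nI(U_j;U_{[j-1]}|Q),\qquad
  R_j=\tfrac1nI(U_j;Y|U_{[j-1]},Q).
\]
For every $\epsilon>0$, the rates $(R_j-\epsilon)^+$ are achievable in the
facilitator network with unlimited input links, output links
$\delta_j+\epsilon$, and powers $P_j+\epsilon$.
\end{lem}

By the chain rule, the parameters in the lemma satisfy
\begin{equation}\label{eq:chain}
  n\sum_j\delta_j=\TC(U_{[k]}|Q),\qquad n\sum_jR_j=I(U_{[k]};Y|Q),
\end{equation}
and $n(R_j+\delta_j)\leq H(U_j)$ if $U_j$ is discrete.

We next give the multivariate covering lemma in terms of relative entropy. Let
$(T_a)_{a\in\mathcal A}$ and $Y$ be finitely many jointly Gaussian variables
with nonsingular covariance, and take $n$ i.i.d.\ copies. For each $a$, form a
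codebook $\cC_a$ of size $M_a=\lceil e^{n\rho_a}\rceil$, where $\rho_a\geq0$.
Place $T_a^n$ at an independent uniform position $K_a$, and fill the other
positions with independent samples from the marginal law of $T_a^n$. Let
$\cC=(\cC_a)_a$ and $K=(K_a)_a$.

\begin{lem}\label{lem:cov}
As $n\to\infty$,
\[
  I(\cC;Y^n)\leq n\max_{S\subseteq\mathcal A}
  \big\{\TC(T_S)+I(T_S;Y)-\rho(S)\big\}+O(\sqrt n).
\]
\end{lem}

\begin{proof}
We use Jensen's inequality as in the theory of channel resolvability
\cite{Hay}. Let
\[
  \imath_S(t_S^n,y^n)=\log\frac{p(t_S^n,y^n)}{p(y^n)\prod_{a\in S}p(t_a^n)}.
\]
Consider the law under which $Y^n$ and all the codewords are independent. The
density $\Lambda$ of $(\cC,Y^n)$ with respect to this law is the average of
$e^{\imath_{\mathcal A}}$ over all tuples of positions. Moreover,
$I(\cC;Y^n)\leq\E\log\Lambda$.

Condition on $(K,T^n_{\mathcal A},Y^n)$. A tuple that agrees with $K$ exactly
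on $S$ contributes a term of conditional mean $e^{\imath_S(T_S^n,Y^n)}$, and
there are at most $\prod_{a\notin S}M_a$ such tuples. Hence
\[
  \E\log\Lambda\leq\E\log\sum_Se^{\imath_S-n\rho(S)}
  \leq|\mathcal A|\log2+\E\max_S\{\imath_S-n\rho(S)\}.
\]
Each $\imath_S$ is a sum of $n$ i.i.d.\ terms with finite variance and mean
$\TC(T_S)+I(T_S;Y)$, which gives the claim.
\end{proof}

\subsection*{One codebook per encoder}
Let $G,\xi_1,\dots,\xi_k,Z$ be independent standard Gaussians, and let
\begin{equation}\label{eq:factor}
  X_j=\sqrt{P_j}\Big(\sqrt{1-e^{-2r_j}}\,G+e^{-r_j}\xi_j\Big),\qquad
  Y=\sum_jX_j+Z.
\end{equation}
Then $I(X_j;G)=r_j$ and $I(X_{[k]};Y)=\Phi_{[k]}(r)$. Since the $X_j$ are
independent given $G$, we also have $\TC(X_S)=r(S)-I(X_S;G)$.

Apply Lemma \ref{lem:cov} with $T_j=X_j$ and $\rho_j=C_j$, and then Lemma
\ref{lem:sel} with $Q=\cC$ and $U_j=K_j$. As
$I(K;Y^n|\cC)=nI(X_{[k]};Y)-I(\cC;Y^n)$, we get
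\begin{equation}\label{eq:ddf}
  C_\diamond\geq\min_{S\subseteq[k]}\Big\{J_S+\sum_{j\notin S}(C_j-r_j)\Big\},
  \qquad J_S=I(X_{S^c};G)+I(X_S;Y|X_{S^c}).
\end{equation}
This is an instance of the known distributed decode--forward rate \cite{LKK}.
With $v=\Var(G|X_{S^c})\leq1$,
\begin{equation}\label{eq:J1}
  J_S=\frac12\log\frac{1+N_S(r)+vA_S(r)^2}{v}\geq\Phi_S(r).
\end{equation}
Data processing gives a second estimate,
\begin{equation}\label{eq:J2}
  J_S\geq I(G;X_{S^c},Y)\geq I(G;Y)
  =\frac12\log\Big(1+\frac{A_{[k]}(r)^2}{1+N_{[k]}(r)}\Big).
\end{equation}

\subsection*{Shared codebooks}
Fix $R>0$, $s=e^{2R}-1$, and a real $m\in[1,k]$. Let $L$ be a random integer
with mean $m$ and values in $\{\lfloor m\rfloor,\lceil m\rceil\}$.

\begin{lem}\label{lem:share}
There are $Q$, $U_j$, and $X_j\in\mathbb R^n$ as in Lemma \ref{lem:sel} with
\begin{gather*}
  I(U_{[k]};Y^n|Q)=nR-O(\sqrt n),\qquad
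  \TC(U_{[k]}|Q)\leq nk\Delta(s,m)+O(\sqrt n),\\
  \frac1n\E\|X_j\|^2=\frac{s}{k^2}\cdot\frac{s+k\E[1/L]}{s+1}.
\end{gather*}
\end{lem}

\begin{proof}
Let $\mathcal A$ be the family of sets $a\subseteq[k]$ with
$\Pr\{L=|a|\}>0$. Put
\[
  \tau=\frac{s}{1+s},\qquad \tau_a=\tau\Pr\{L=|a|\}\Big/\binom{k}{|a|}.
\]
Then $\sum_a\tau_a=\tau$. For every $j$ and every function $g$,
\begin{equation}\label{eq:avg}
  \sum_{a\ni j}\tau_a\,g(|a|)=\frac{\tau}{k}\E[Lg(L)].
\end{equation}
Let $Y\sim\mathcal N(0,1+s)$ and $T_a=\tau_aY+\sqrt{\tau_a}\,\xi_a$, where the
$\xi_a$ are standard Gaussians, independent of each other and of $Y$. Since
$(1-\tau)(1+s)=1$, the variable $Z=Y-\sum_aT_a$ has variance one and is
uncorrelated with every $T_a$. Thus $Y$ is the channel output for the input
$\sum_aT_a$, and $I(T_{\mathcal A};Y)=R$. By Equation (\ref{eq:avg}),
\[
  I\big((T_a)_{a\ni j};Y\big)
  =\tfrac12\log\Big(1+(1+s)\sum_{a\ni j}\tau_a\Big)
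  =\tfrac12\log(1+ms/k)=:C.
\]

Form the codebooks of Lemma \ref{lem:cov} with $\rho_a=I(T_a;Y)$. The $T_a$ are
independent given $Y$, so $\TC(T_S)+I(T_S;Y)=\rho(S)$ for every
$S\subseteq\mathcal A$. That is, all the covering conditions are tight at once,
and $I(\cC;Y^n)=O(\sqrt n)$. Set
\[
  Q=\cC,\qquad U_j=(K_a)_{a\ni j},\qquad X_j=\sum_{a\ni j}\frac{T_a^n}{|a|}.
\]
Then $\sum_jX_j=\sum_aT_a^n$, so $I(U_{[k]};Y^n|\cC)=nR-O(\sqrt n)$. By
Equation (\ref{eq:avg}), the power of $X_j$ is
$\tau^2(1+s)/k^2+\tau\E[1/L]/k$, as claimed.

It remains to bound the total correlation. Since
$I(K_a,\cC_a;Y^n)=n\rho_a$,
\[
  H(K_a|\cC,Y^n)\leq\log M_a-I(K_a;Y^n|\cC_a)
  =\log M_a-n\rho_a+I(\cC_a;Y^n)=O(\sqrt n).
\]
The pairs $(K_a,\cC_a)$ are independent given $Y^n$, so
\[
  I(U_j;Y^n|\cC)\leq I\big((K_a,\cC_a)_{a\ni j};Y^n\big)
  +I\big((\cC_a)_{a\not\ni j};Y^n\big)=nC+O(\sqrt n).
\]
Together these give $H(U_j|\cC)\leq nC+O(\sqrt n)$. Finally,
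$H(U_{[k]}|\cC)\geq nR-O(\sqrt n)$ and $kC-R=k\Delta(s,m)$.
\end{proof}

\section{The Upper Bound}\label{sec:ub}

In Equation (\ref{eq:factor}), all coherence comes from a single Gaussian
variable $G$. We show that every code has such a variable. The proof uses a
Brownian coupling, in the spirit of Lehec's proofs of Gaussian functional
inequalities \cite{Leh}.

\begin{lem}\label{lem:tr}
Let $X\in\mathbb R^n$ take finitely many values, and let $I(X;X+Z)=nR$. For
every $x\in(0,R]$, there is a channel from $X$ to a vector
$G\sim\mathcal N(0,I_n)$ such that
\[
  I(X;G)\leq nx,\qquad
  \E\langle X,G\rangle\geq n\sqrt{(e^{2R}-1)(1-e^{-2x})}.
\]
\end{lem}

\begin{proof}
Let $B_t$ be a standard Brownian motion in $\mathbb R^n$, independent of $X$.
Define
\[
  Y_t=tX+B_t,\qquad \hat X_t=\E[X|Y_{[0,t]}],\qquad
  u(t)=\tfrac1n\E\|X-\hat X_t\|^2,
\]
and $F(t)=\frac1nI(X;Y_{[0,t]})$. The endpoint $Y_t$ is a sufficient statistic
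for $X$, so $F(t)=\frac1nI(X;Y_t)$ and $F(1)=R$. We use two classical facts.
Duncan's theorem \cite{Dun} states that $2F(t)=\int_0^tu$. The innovations
theorem \cite{FKK} states that $W_t=Y_t-\int_0^t\hat X_{t'}\,dt'$ is a standard
Brownian motion.

The entropy power of $Y_t/t$ is $e^{2F(t)}/t$. For $t<t'$, the vector $Y_t/t$
has the law of $Y_{t'}/t'$ plus independent Gaussian noise of variance
$1/t-1/t'$. The entropy power inequality \cite{CT} therefore shows that
$(e^{2F(t)}-1)/t$ is nonincreasing. Choose $t_0\in(0,1]$ with $F(t_0)=x$, and
let $c=(e^{2x}-1)/t_0$. Then $c\geq e^{2R}-1$, and
\begin{equation}\label{eq:epi}
  2F(t)\geq\log(1+ct)\quad\text{for }0\leq t\leq t_0,
\end{equation}
with equality at both ends.

Let $w(t)=c/(1+ct)$, so that $\|w\|^2=\int_0^{t_0}w^2=c(1-e^{-2x})$. Define
\[
  G=\frac1{\|w\|}\int_0^{t_0}w(t)\,dW_t.
\]
Then $G\sim\mathcal N(0,I_n)$. As $G$ is a function of $Y_{[0,t_0]}$, we have
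$I(X;G)\leq nx$. Since $dW_t=(X-\hat X_t)\,dt+dB_t$ and
$\E\langle X,X-\hat X_t\rangle=nu(t)$,
\[
  \E\langle X,G\rangle=\frac{n}{\|w\|}\int_0^{t_0}wu.
\]
Integrating by parts, and using Equation (\ref{eq:epi}) and $w'<0$, we get
\[
  \int_0^{t_0}w(u-w)=-\int_0^{t_0}w'(t)\big(2F(t)-\log(1+ct)\big)\,dt\geq0.
\]
Hence $\E\langle X,G\rangle\geq n\|w\|$, which proves the lemma.
\end{proof}

The next statement is our converse to the covering lemma for arbitrary
codebooks. It and its corollary hold for any number of encoders, including one.

\begin{prop}\label{prop:conv}
Let $U_1,\dots,U_k$ take finitely many values and have any joint distribution.
Let $X_j\in\mathbb R^n$ be a function of $U_j$ with $\E\|X_j\|^2\leq nP_j$, and
let $nR=I(X_{[k]};Y)$. For every $x\in(0,R]$, there are $r_j\geq0$ such that
\begin{align}
  \sqrt{(e^{2R}-1)(1-e^{-2x})}&\leq A_{[k]}(r),\label{eq:c1}\\
  r(S)&\leq x+\tfrac1n\TC(U_S)\quad\text{for all }S\subseteq[k].\label{eq:c2}
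\end{align}
\end{prop}

\begin{proof}
Pass $X=\sum_jX_j$ through the channel of Lemma \ref{lem:tr}. Let
$r_j=\frac1nI(U_j;G)$ and $c_j=\frac1n\E\langle X_j,G\rangle$. Since $G$ is
standard Gaussian, the maximum entropy bound on $h(G|U_j)$ gives
\[
  e^{-2r_j}\leq\frac1n\E\Big\|G-\frac{c_j}{P_j}X_j\Big\|^2
  \leq1-\frac{c_j^2}{P_j}.
\]
Thus $\sum_jc_j\leq A_{[k]}(r)$, and Equation (\ref{eq:c1}) follows. For
Equation (\ref{eq:c2}), we argue as in \cite{Oz,KLC}:
\[
  nr(S)\leq\sum_{j\in S}H(U_j)-H(U_S|G)=\TC(U_S)+I(U_S;G)
  \leq\TC(U_S)+nx.\qedhere
\]
\end{proof}

For $d\in[0,\infty)^k$ and $x>0$, define
\[
  z_S(d,x)=\frac{A_S(d)+\sqrt{2xN_S(d)}}{\sqrt{1-e^{-2x}}}.
\]

\begin{cor}\label{cor:conv}
In Proposition \ref{prop:conv}, suppose $\TC(U_S)\leq nd(S)$ for all $S$. Then
for every $x>0$,
\[
  R\leq\max\Big\{x,\ \tfrac12\log\big(1+z_{[k]}(d,x)^2\big)\Big\}.
\]
\end{cor}

\begin{proof}
Assume $R\geq x$, and let $\eta_j=(r_j-d_j)^+$. Equation (\ref{eq:c2}) with
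$S=\{j:r_j>d_j\}$ gives $\sum_j\eta_j\leq x$. We have
$1-e^{-2r_j}\leq1-e^{-2d_j}+2\eta_je^{-2d_j}$. Hence, by Cauchy--Schwarz,
\[
  A_{[k]}(r)\leq A_{[k]}(d)+\sum_j\sqrt{2\eta_jP_je^{-2d_j}}
  \leq A_{[k]}(d)+\sqrt{2xN_{[k]}(d)}.
\]
Now apply Equation (\ref{eq:c1}).
\end{proof}

We mostly use the value $x_0=0.47$. By Cauchy--Schwarz again,
\begin{equation}\label{eq:z}
  z_S(d,x_0)^2\leq\frac{1+2x_0}{1-e^{-2x_0}}\big(N_S(d)+A_S(d)^2\big)
  \leq3.2\big(N_S(d)+A_S(d)^2\big).
\end{equation}

\section{The Capacity Results}

By Fano's inequality, each converse needs only a bound on
$\frac1nI(X_{[k]};Y)$ for an arbitrary code. In the facilitator network we take
$U_j=(W_j,V_j)$. Since the messages are independent,
\begin{equation}\label{eq:tc}
  \TC(U_S)\leq\sum_{j\in S}\big(H(W_j)+n\delta_j\big)-H(W_S)=n\delta(S).
\end{equation}
In the diamond network we take $U_j=V_j$.

\subsection*{Proof of Theorem \ref{thm:cf}}
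For the direct part of (a), use Equation (\ref{eq:factor}) with $r=\delta$.
Then $I(X_j;X_{[j-1]})\leq I(X_j;G)=\delta_j$. Lemma \ref{lem:sel} with $n=1$
and $U_j=X_j$ gives $\Csum\geq\Phi_{[k]}(\delta)$.

For the converse, apply Corollary \ref{cor:conv} with $d=\delta$ and $x=x_0$.
Equation (\ref{eq:z}) and the inequality $x_0<\frac12\log3.2$ give the stated
gap. If $A^2/(1+N)\to\infty$, then for any fixed $x$ the corollary bounds the
upper limit of the gap by $-\frac12\log(1-e^{-2x})$. Now let $x\to\infty$.

The upper bound in (b) has two parts. One follows from (a), because
$N\leq\Ptot$. For the other, \cite[Proposition 5]{NEL2} states that
$\sum_jR_j\leq I(X_{[k]};Y|U_0)+\Cin$ for some scalar inputs that meet the
power constraints and are independent given $U_0$. The right hand side is at
most $\frac12\log(1+\Ptot)+\Cin$.

For the lower bound in (b), each encoder sends part of its message to the
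facilitator. The facilitator encodes these parts with a diamond code for links
$\delta_j$, powers $P_j/2$, and noise variance $1+\Ptot/2$. Each encoder then
adds a codeword from an i.i.d.\ Gaussian codebook of power just under $P_j/2$,
which carries the rest of its message. Averaged over these codebooks, the added
signals act as Gaussian noise for the diamond code. By Equations (\ref{eq:ddf})
and (\ref{eq:J2}) with $r=\delta$, that code can have any rate below
\[
  \min\Big\{\Cin,\ \frac12\log\Big(1+\frac{A^2/2}{1+\Ptot}\Big)\Big\}.
\]
The decoder recovers the diamond codewords, subtracts them, and decodes the
remaining parts at sum-rate up to $\frac12\log(1+\Ptot/2)$. Each of the two
factors $1/2$ costs at most $\frac12\log2$. \qed

\subsection*{Proof of Theorem \ref{thm:dia}}
Equations (\ref{eq:ddf}) and (\ref{eq:J1}) give $C_\diamond\geq R_0$.

The difficulty in the converse is that one vector $r$ must serve all cuts. We
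find it as a fixed point. Fix a code, and let $R=\frac1nI(X_{[k]};Y)$ and
$h(S)=\frac1nH(V_S)$. Call a set function a \emph{rank function} if it is
nondecreasing and submodular and vanishes on the empty set. Then $h$ is a rank
function with $h([k])\geq R$. Consequently
\[
  \mathcal B=\big\{y\in[0,\infty)^k:\ y([k])=R,\
  y(S)\leq h(S)\text{ for all }S\big\}
\]
is nonempty, compact, and convex.

For $y\in\mathcal B$, let $r_j=C_j-y_j$. Then $0\leq r_j\leq C_j$, and for
every $S$,
\[
  \tfrac1n\TC(V_S)\leq\sum_{j\in S}C_j-h(S)\leq r(S).
\]
Appendix \ref{app:psi} gives a concave nondecreasing function $\psi$ on
$[0,\infty)$ with
\begin{equation}\label{eq:psi}
  \max\big\{x_0,\tfrac12\log(1+z^2)\big\}\leq\psi(z)
  \leq\tfrac12\log(4+1.25z^2).
\end{equation}
Set $g_y(\emptyset)=0$, and $g_y(S)=\psi(z_S(r,x_0))$ otherwise. The map
$S\mapsto z_S(r,x_0)$ is nondecreasing and submodular. Both properties survive
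composition with $\psi$ and lowering the value at $\emptyset$. Thus $g_y$ is a
rank function.

Let $Y_S=\sum_{j\in S}X_j+Z$. Corollary \ref{cor:conv}, applied to the encoders
in $S$ with $d=r$, gives $I(V_{[k]};Y_S)\leq ng_y(S)$. Since $Y$ is a function
of $(Y_S,V_{S^c})$,
\[
  R\leq g_y(S)+h(S^c)\quad\text{for all }S.
\]
Edmonds' polymatroid intersection theorem \cite{Edm} states that, for rank
functions $g$ and $h$, the maximum of $y'([k])$ over nonnegative $y'$ with
$y'(S)\leq\min\{g(S),h(S)\}$ for all $S$ equals $\min_S\{g(S)+h(S^c)\}$.
Scaling down a maximizer shows that
\[
  \Gamma(y)=\{y'\in\mathcal B:\ y'(S)\leq g_y(S)\text{ for all }S\}
\]
is nonempty. This set is convex, and $\Gamma$ has a closed graph because $g_y$
is continuous in $y$. By Kakutani's fixed point theorem, some $y$ lies in
$\Gamma(y)$. For this $y$ and every $S$, Equations (\ref{eq:z}) and
(\ref{eq:psi}) give
\[
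  R=y(S)+y(S^c)\leq g_y(S)+y(S^c)
  \leq\log2+\Phi_S(r)+\sum_{j\notin S}(C_j-r_j).
\]
Hence $R\leq R_0+\log2$. \qed

\subsection*{Proof of Theorem \ref{thm:sym}}
We begin with the direct part. It suffices to give inputs for Lemma
\ref{lem:sel} that have equal powers, mutual information $nR-o(n)$, and total
correlation at most $nk\delta+o(n)$. Indeed, by Equation (\ref{eq:chain}), time
sharing among the $k$ cyclic relabelings of the encoders then gives each
encoder rate $R/k$ with an output link of capacity $\delta$, up to arbitrarily
small errors. This is also a diamond code with $C_j=\delta+R/k$.

If $m=1$, use Equation (\ref{eq:factor}) with $r_j=\frac12\log(1+\sigma/k)$ and
$P_j=\bar P$. Then $I(X_{[k]};G)=\frac12\log(1+\sigma)$, so
$\TC(X_{[k]})=k\delta$. The received power is
$k^2\bar P(1+\sigma)/(k+\sigma)=s$, as required.

If $m>1$, then $\sigma=s$ and we use Lemma \ref{lem:share}. Its power exceeds
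$\bar P$ by a factor of at most
\[
  m\E[1/L]=(i+f)\Big(\frac{1-f}{i}+\frac{f}{i+1}\Big)
  =1+\frac{f(1-f)}{i(i+1)}.
\]

For the converse, suppose the (sum-)capacity at power $P$ is at least $R$. Then
there are codes with $I(X_{[k]};Y)\geq nR-o(n)$. They satisfy
$\TC(U_{[k]})\leq nk\delta+o(n)$. For the facilitator this is Equation
(\ref{eq:tc}), and for the diamond it follows from
$H(V_{[k]})\geq I(X_{[k]};Y)$. Apply Proposition \ref{prop:conv} with $x<R$ and
$S=[k]$, and use the concavity of $r\mapsto\sqrt{1-e^{-2r}}$. Letting
$n\to\infty$ gives
\begin{equation}\label{eq:sym}
  s(1-e^{-2x})\leq k^2P\big(1-e^{-2(\delta+x/k)}\big).
\end{equation}
By continuity this holds for all $x\in(0,R]$. If $m<k$, take
$x=\frac12\log(1+\sigma)$. Then $\delta+x/k=\frac12\log(1+m\sigma/k)$, and
Equation (\ref{eq:sym}) reads
\[
  \frac{s\sigma}{1+\sigma}\leq\frac{k^2P\sigma}{\sigma+k/m},
\]
which is $P\geq\bar P$. If $m=k$, then $\bar P=s/k^2$, and $P\geq\bar P$
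because the received power is at most $k^2P$.

It remains to prove the statement about rates. The upper bound $\bar R$ follows
from the converse. For the lower bound, consider
$k^2\bar P/s=(\sigma+k/m)/(\sigma+1)$. This ratio is continuous in
$(R,\delta)$ and nonincreasing in $\delta$. For fixed $\delta$, it is constant
in $R$ on the ranges where $m=k$ and where $m=1$. Between them it equals
$(1-e^{-2R})/(1-e^{-2(\delta+R/k)})$, whose logarithmic derivative in $R$ is
$\frac2s(1-\frac1m)\geq0$.

Now suppose $\bar P(R,\delta)\leq P$, and replace $s$ by $8s/9$ while keeping
the links fixed. In neither network does $\delta$ decrease, so $\bar P$ falls
to at most $8P/9$. By the direct part, the rate $\frac12\log(1+8s/9)$ is
achievable at power $P$. This rate is at least $R-\frac12\log\frac98$ and, by
concavity, at least $8R/9$. \qed

\appendix

\section{Selection and Decoding}\label{app:sel}

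We prove Lemma \ref{lem:sel} by rejection sampling, as in \cite{HJMR}, followed
by successive decoding. We may assume that every $R_j$ is positive. Otherwise,
take many independent copies of the block and append one channel use with
independent Gaussian inputs. This changes the parameters arbitrarily little.

Fix a small $\eta>0$, and let $a_j=n\delta_j$ and
$b_j=a_j+nR_j=I(U_j;Y,U_{[j-1]}|Q)$. We code over $\ell$ blocks and call the
$\ell$-fold product distribution the target law. Draw $Q^\ell$ as part of the
code. For each $j$ and each of $\lfloor e^{\ell(nR_j-4\eta)}\rfloor$ messages,
draw a list of $\lceil e^{\ell(a_j+2\eta)}\rceil$ codewords independently from
$P_{U_j^\ell|Q^\ell}$.

The facilitator treats $j=1,\dots,k$ in turn. Let $\imath_j$ be the information
density, given $Q^\ell$, between a candidate and the codewords already
selected. The facilitator scans the list belonging to the message $W_j$ and
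accepts each candidate with probability
\[
  \tfrac12e^{\imath_j-\ell(a_j+\eta)}\,\mathbf 1\{\imath_j\leq\ell(a_j+\eta)\}.
\]
It sends encoder $j$ the position of the first accepted candidate.

Let $\beta$ be the probability of $\{\imath_j\leq\ell(a_j+\eta)\}$ under the
target law, given $Q^\ell$ and the earlier codewords. The scan fails with
probability at most $\exp(-\beta e^{\ell\eta}/2)$. If it succeeds, the selected
codeword has the conditional target law restricted to an event of probability
$\beta$. By the law of large numbers and induction on $j$, we have $\beta\to1$
in probability. Thus the law of $Q^\ell$ and the selected tuple is within
$o(1)$ of the target law in total variation. In particular, the inputs have
powers at most $P_j+\epsilon$ with probability tending to one. An encoder whose
input violates this constraint sends zero.

The decoder also treats $j=1,\dots,k$ in turn. Among all the lists of encoder
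$j$, it seeks a unique codeword whose information density with the output and
the earlier codewords, given $Q^\ell$, is at least $\ell(b_j-\eta)$. The
selected codeword passes this test with probability tending to one. Condition
on $Q^\ell$, the selected positions and codewords, and the output. Every other
codeword then has density at most $2$ with respect to $P_{U_j^\ell|Q^\ell}$,
since rejection has probability at least $1/2$. It therefore passes with
probability at most $2e^{-\ell(b_j-\eta)}$. There are at most
$2e^{\ell(b_j-2\eta)}$ such codewords, so the error probability tends to zero.
Fixing a good realization of $Q^\ell$, the lists, and the facilitator's coins
gives a deterministic code. \qed

\section{A Concave Majorant}\label{app:psi}

Let $\psi(z)=\frac12\log(1+z^2)$ for $z\geq4$. On $[0,4]$, let $\psi$ be the
tangent line $\frac12\log17+\frac4{17}(z-4)$. The function $\frac12\log(1+z^2)$
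is concave on $[1,\infty)$. Hence $\psi$ is concave and increasing, and it
dominates that function for $z\geq1$. Since $\psi(0)>0.475>x_0>\frac12\log2$,
the first inequality in Equation (\ref{eq:psi}) holds.

The second inequality is clear for $z\geq4$. On $[0,4]$, the function
$e^{2\psi}$ is convex, and its values at $0$, $2$, and $4$ are at most $3$,
$7$, and $17$. It thus lies below $3+2z$ on $[0,2]$ and below $5z-3$ on
$[2,4]$. Both lines lie below $4+1.25z^2$.

\section{The Cut-Set Bound}\label{app:cut}

The cut-set bound for the diamond network is the maximum, over scalar inputs
that meet the power constraints, of
\[
  \min_{S\subseteq[k]}\Big\{I(X_S;Y|X_{S^c})+\sum_{j\notin S}C_j\Big\}.
\]
Let $C_j=1$ and $P_j=e^{2k}/k^2$, and use Equation (\ref{eq:factor}) with
$e^{-2r_j}=1/2$. The cut $S=\emptyset$ has value $k$. If $|S^c|=i<k$, then
$\Var(G|X_{S^c})=1/(1+i)$ and $1-i/k\geq1/(1+i)$. Such a cut has value at least
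\[
  i+k+\frac12\log\frac{(1-i/k)^2}{2(1+i)}
  \geq k+i-\frac12\log\big(2(1+i)^3\big)\geq k-1.
\]
So the cut-set bound is at least $k-1$.

Write $C_\diamond=k-D$, where $D\geq0$. If $C_\diamond\geq1$, apply Equation
(\ref{eq:sym}) with $R=C_\diamond$, $\delta=D/k$, and $x=1$. Its proof also
covers $\delta=0$. We get
\[
  (1-e^{-2})^2e^{-2D}\leq\frac{2(D+1)}{k}.
\]
Hence $D\geq\frac12\log k-\frac12\log\log k-O(1)$, and the same is trivially
true if $C_\diamond<1$. The cut-set bound thus exceeds the capacity by at least
$(\frac12-o(1))\log k$.

\end{document}
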